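\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,urlcolor=black,citecolor=blue}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Torus}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{A Short Proof of the Toeplitz Approximation Bound\\ for $\Hinf$-norm Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a nonzero, causal, exponentially stable SISO LTI system in discrete time, and let $T_n$ be the leading $n \times n$ block of its convolution operator. Tu, Boczar and Recht~\cite{tbr} bounded the gap $\norm{G}_\infty - \norm{T_n}$ by an explicit term of order $n^{-2}$ plus an explicit term of order $n^{-3}$. We give a short, self-contained proof of their theorem. We pair $T_n$ with two sine-windowed sinusoids, first aligned and then offset by one timestep, and take a weighted sum of the two resulting estimates. The argument shows that the $n^{-3}$ term can be deleted. It also lowers the universal constant in the $n^{-2}$ term from about $3922$ to $\pi^2$, which is within a factor of two of the best possible constant.
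\end{abstract}

\section{Introduction}

The $\Hinf$-norm $\norm{G}_\infty$ of a stable linear time-invariant (LTI) system $G$ is its worst-case $\ell^2$ gain over an infinite horizon. An experiment that starts from rest and lasts $n$ timesteps sees only the $n \times n$ Toeplitz matrix $T_n(g)$ formed from the impulse response $g$. The power iteration of Wahlberg et al.~\cite{wahlberg}, which is built from such experiments, therefore estimates $\norm{T_n(g)}$. To choose the length of the experiments, one has to know how far this can fall below $\norm{G}_\infty$.

Tu, Boczar and Recht~\cite{tbr} answered this question for single-input, single-output (SISO) systems whose impulse response decays exponentially. Their bound has order $n^{-2}$ and is explicit in the parameters of the system. Their proof works with $T_n(g)T_n(g)^*$. This matrix is not Toeplitz in general, so they must control both the curvature of $\abs{G}^2$ and a Hankel correction, which contributes an extra term of order $n^{-3}$.

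This paper proves the same theorem, for the same systems, using only the bilinear form of $T_n(g)$. That form is linear in $g$, so each coefficient $g_k$ can be treated separately. A few lines give
\begin{align*}
  \norm{G}_\infty - \norm{T_n(g)} \leq \frac{\pi^2}{2n^2} \sum_{k=0}^{\infty} (k-d)^2 \abs{g_k} \qquad \text{for } n \geq 2 \text{ and } d \in \{0,1\} \:,
\end{align*}
where $d$ is the delay between the input and output test signals. A weighted sum of the two cases yields the bound of \cite{tbr}, with a smaller constant and no $n^{-3}$ term.

\section{Related Work}

The closest work is \cite{tbr}, which contains the only earlier proof of the theorem that we know of. It makes quantitative an argument of B\"ottcher and Grudsky~\cite[Theorem 4.1]{bgbook}, which already gives the rate $n^{-2}$. The idea of testing on a tapered sinusoid at the peak frequency comes from those proofs, where the taper is triangular.

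Testing a Toeplitz matrix itself on a sinusoid is also a standard device. Without a taper it produces a Fej\'er mean of the symbol, whose error is in general of order $n^{-1}$; see B\"ottcher and Grudsky~\cite{bgfejer} and Meckes~\cite[proof of Theorem 3]{meckes}. Greenbaum~\cite{greenbaum} obtains other lower bounds on norms of triangular Toeplitz matrices from polynomial numerical hulls.

The sine window goes back to Fej\'er~\cite{fejer}. Its autocorrelations are the coefficients of the Fej\'er--Korovkin kernel~\cite{korovkin}, and the inequality \eqref{eq:autocorr} that they satisfy is classical. Chandler-Wilde, Chonchaiya and Lindner~\cite{ccl} use sine weights to localize pseudospectra of band operators with error of order $n^{-1}$. Chandler-Wilde, Lindner and Seifert~\cite[Proposition 5.1]{cls} bound that error diagonal by diagonal, through the distances between the window and its shifts. The squares of the same distances appear in our estimate.

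We claim no novelty for these tools, and we prove the facts about them that we use. Our contribution is to apply them with two different delays, and to observe that this recovers the full parameter dependence in \cite{tbr}.

\section{Notation}

We write $\Torus$ for the unit circle, $\ip{x}{y} = y^* x$ for the inner product on $\mathbb{C}^n$ or $\ell^2(\Z)$, $\norm{\cdot}_2$ for the associated norm, and $\norm{\cdot}$ for the operator norm. The shift $S$ on $\ell^2(\Z)$ is the unitary map $(Sx)_t = x_{t-1}$.

For an absolutely summable complex sequence $g$ with $g_k = 0$ for $k < 0$, we put
\begin{align*}
  G(z) = \sum_{k=0}^{\infty} g_k z^{-k} \:, \qquad \norm{G}_\infty = \sup_{z \in \Torus} \abs{G(z)} \:, \qquad T_n(g) = (g_{t-s})_{t,s=0}^{n-1} \:.
\end{align*}
When we say that $G$ is stable with stability radius $\rho \in (0,1)$, we require only that this series converges for $\abs{z} > \rho$. For rational $G$, this means that all poles have modulus at most $\rho$.

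\section{Results}

The following statement contains the main theorem of \cite{tbr}. As there, the bound divides by $\norm{G}_\infty$, so the zero system is excluded.

\begin{thm} \label{thm:main}
\textbf{(Main Result.)} Suppose $G \neq 0$ is stable with stability radius $\rho \in (0,1)$, and that $\abs{g_0} \leq D$. Let $\gamma \in (\rho,1)$ and $G^\gamma(z) := \gamma G(\gamma z)$. Then for every $n \geq 2$,
\begin{align}
  \norm{G}_\infty - \norm{T_n(g)} \leq C_1 \frac{D \norm{G^\gamma}_\infty (1-\gamma^2) + \norm{G^\gamma}_\infty^2 \, \gamma}{\norm{G}_\infty (1-\gamma)^4} \frac{1}{n^2} + C_2 \frac{\norm{G^\gamma}_\infty^2}{\norm{G}_\infty (1+\gamma)(1-\gamma)^5} \frac{1}{n^3} \label{eq:main}
\end{align}
holds with $C_1 = \pi^2$ and $C_2 = 0$.
\end{thm}

In \cite[Theorem 4.1]{tbr}, inequality \eqref{eq:main} is obtained for $n \geq 3$, and the proof gives $C_1 = 3\sqrt{2}\pi(2+3\pi^4) \approx 3922$ and $C_2 = 9\sqrt{2}\pi^2 \approx 126$. Both fractions in \eqref{eq:main} are nonnegative, so Theorem~\ref{thm:main} implies that result together with its explicit constants.

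\subsection{Proof of Theorem~\ref{thm:main}}

We begin by bounding the gap by a second moment of the impulse response.

\begin{lem} \label{lem:moment}
Let $(g_k)_{k \geq 0}$ be absolutely summable, let $n \geq 2$, and let $d \in \{0,1\}$. Then
\begin{align*}
  \norm{G}_\infty - \norm{T_n(g)} \leq \frac{\pi^2}{2n^2} \sum_{k=0}^{\infty} (k-d)^2 \abs{g_k} \:.
\end{align*}
\end{lem}

\begin{proof}
Let $w \in \ell^2(\Z)$ be the unit vector with $w_t = c \sin(\pi t/n)$ for $0 \leq t \leq n$ and $w_t = 0$ otherwise, where $c > 0$. Put $r_m := \ip{w}{S^m w} = r_{-m}$. For $t$ in the support $\{1, \ldots, n-1\}$ of $w$, we have $w_{t-1} + w_{t+1} = 2\cos(\pi/n) w_t$. Multiplying by $w_t$ and summing gives $r_1 = \cos(\pi/n)$. The triangle inequality gives $\norm{w - S^m w}_2 \leq \abs{m} \, \norm{w - Sw}_2$, so for all $m \in \Z$,
\begin{align}
  0 \leq 1 - r_m = \tfrac{1}{2} \norm{w - S^m w}_2^2 \leq m^2 (1 - r_1) \leq \frac{\pi^2 m^2}{2n^2} \:. \label{eq:autocorr}
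\end{align}

Fix $z \in \Torus$, and set $u_t := z^t w_{t+d}$ and $v_t := z^t w_t$. Both sequences vanish outside $\{0, \ldots, n-1\}$, so we may regard them as unit vectors in $\mathbb{C}^n$. Substituting $s = t-k$,
\begin{align*}
  \ip{T_n(g) u}{v} = \sum_{s,t \in \Z} g_{t-s} \, z^{s-t} \, w_t \, w_{s+d} = \sum_{k=0}^{\infty} g_k z^{-k} r_{k-d} \:.
\end{align*}
Consequently,
\begin{align*}
  \abs{G(z)} - \norm{T_n(g)} \leq \abs{G(z) - \ip{T_n(g) u}{v}} \leq \sum_{k=0}^{\infty} \abs{g_k} (1 - r_{k-d}) \:.
\end{align*}
Now apply \eqref{eq:autocorr} and take the supremum over $z$.
\end{proof}

It remains to insert the decay of $g$ and combine the two values of $d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $C := \norm{G^\gamma}_\infty$ and $\delta := \norm{G}_\infty - \norm{T_n(g)}$. We may assume $\delta > 0$. The number $g_k \gamma^{1-k}$ is the mean of $z^k G^\gamma(z)$ over $\Torus$, which gives Cauchy's estimate $\abs{g_k} \leq C\gamma^{k-1}$. In particular,
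\begin{align*}
  \norm{G}_\infty \leq \sum_{k=0}^{\infty} \abs{g_k} \leq D + \frac{C}{1-\gamma} \:.
\end{align*}
Let $\sigma := \sum_{k \geq 1} k^2 \gamma^{k-1} = (1+\gamma)/(1-\gamma)^3$. Lemma~\ref{lem:moment} with $d = 0$ and with $d = 1$ gives, respectively,
\begin{align}
  \delta \leq \frac{\pi^2}{2n^2} \, C\sigma \qquad \text{and} \qquad \delta \leq \frac{\pi^2}{2n^2} \, (D + C\gamma\sigma) \:. \label{eq:two}
\end{align}
Multiply the first inequality by $D$ and the second by $C/(1-\gamma)$, and add:
\begin{align*}
  \norm{G}_\infty \, \delta
  \leq \frac{\pi^2}{2n^2} \left( DC\sigma + \frac{DC}{1-\gamma} + \frac{C^2 \gamma (1+\gamma)}{(1-\gamma)^4} \right)
  \leq \frac{\pi^2}{n^2} \left( DC\sigma + \frac{C^2\gamma}{(1-\gamma)^4} \right) \:.
\end{align*}
The last step uses $1/(1-\gamma) \leq \sigma$ and $1 + \gamma \leq 2$. Since $\sigma = (1-\gamma^2)/(1-\gamma)^4$, dividing by $\norm{G}_\infty$ gives \eqref{eq:main} with $C_1 = \pi^2$ and $C_2 = 0$.
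\end{proof}

\subsection{Optimality of Theorem~\ref{thm:main}}

The two-tap filter used in \cite[Section 4.2]{tbr} to show that the rate $n^{-2}$ is sharp also limits the constant $C_1$. Take $G(z) = 1 + z^{-1}$ and $D = 1$. Every $\gamma \in (0,1)$ is admissible,\footnote{If $\rho$ is instead required to be positive and equal to the largest modulus of a pole, apply \eqref{eq:main} to $1 + (z-\rho)^{-1}$ and let $\rho \to 0$ with $n$ and $\gamma$ fixed.} and we have $\norm{G}_\infty = 2$ and $\norm{G^\gamma}_\infty = 1 + \gamma$.

Adding $1$ to the last diagonal entry of $T_n(g)^* T_n(g)$ produces the tridiagonal matrix with $2$ on the diagonal and $1$ on the adjacent diagonals. Its largest eigenvalue is $2 + 2\cos\frac{\pi}{n+1} = 4\cos^2\frac{\pi}{2n+2}$, and therefore $\norm{T_n(g)} \leq 2\cos\frac{\pi}{2n+2}$. If \eqref{eq:main} holds with universal constants $C_1$ and $C_2$, then letting $\gamma \to 0$ gives
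\begin{align*}
  2 - 2\cos\frac{\pi}{2n+2} \leq \frac{C_1}{2n^2} + \frac{C_2}{2n^3} \:.
\end{align*}
Multiplying by $2n^2$ and letting $n \to \infty$, we find $C_1 \geq \pi^2/2$. Thus, whatever $C_2$ is allowed, our value of $C_1$ can be improved by at most a factor of two.

\section{Comparison to the Original Proof}

The proof in \cite{tbr} applies Widom's product formula to write $T_n(g)T_n(g)^*$ as a Toeplitz matrix minus a truncated product of Hankel operators. It then needs four estimates:
\begin{enumerate}
  \item a curvature bound for $\abs{G}^2$ at its peak, by truncation, Taylor's theorem and a limit;
  \item a lower bound on the $L^2$ norm of the test polynomial, quoted from earlier work;
  \item an upper bound on the second moment of the Jackson kernel, by splitting an integral;
  \item an entrywise bound on the Hankel product.
\end{enumerate}
The proof above uses neither the product formula nor any of these estimates. Items 1 and 4 do not arise, because $T_n(g)$ is never multiplied by its adjoint. The triangle inequality in \eqref{eq:autocorr} does the work of items 2 and 3, and the normalizing constant of the window is never computed. The only lemma common to both proofs is Cauchy's estimate.

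The two delays are what give the theorem at full strength. The first inequality in \eqref{eq:two} already has the rate $n^{-2}$. However, for the identity $G(z) = 1$ and for the unit delay $G(z) = z^{-1}$, with $D = \abs{g_0}$, the coefficient of $n^{-2}$ in \eqref{eq:main} tends to zero as $\gamma \to 0$. Lemma~\ref{lem:moment} detects this for the identity only when $d = 0$, and for the unit delay only when $d = 1$. The weights $D$ and $C/(1-\gamma)$ are our bounds on the feedthrough and on the strictly causal part of $G$, so the weighted sum covers both extremes without a case distinction.

\section{Conclusion}

We derived the bound of Tu, Boczar and Recht from one inequality for the autocorrelation of a sine window, and in doing so removed its $n^{-3}$ term. The best universal constant $C_1$ in \eqref{eq:main} lies between $\pi^2/2$ and $\pi^2$; we have not determined it. Like the original theorem, our result concerns only the error caused by the finite horizon. It does not address how quickly power iteration finds $\norm{T_n(g)}$ from noisy data.

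\begin{thebibliography}{10}

\bibitem{bgbook}
A.~B\"ottcher and S.~M. Grudsky.
\newblock \emph{Toeplitz Matrices, Asymptotic Linear Algebra, and Functional Analysis}.
\newblock Birkh\"auser, 2000.

\bibitem{bgfejer}
A.~B\"ottcher and S.~M. Grudsky.
\newblock Fej\'er means and norms of large Toeplitz matrices.
\newblock \emph{Acta Sci. Math. (Szeged)}, 69, 2003.

\bibitem{ccl}
S.~N. Chandler-Wilde, R.~Chonchaiya, and M.~Lindner.
\newblock On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators.
\newblock \emph{J. Spectr. Theory}, 14:719--804, 2024.

\bibitem{cls}
S.~N. Chandler-Wilde, M.~Lindner, and C.~Seifert.
\newblock Localisation of pseudospectra on discrete groups.
\newblock arXiv:2607.29354, 2026.

\bibitem{fejer}
L.~Fej\'er.
\newblock \"Uber trigonometrische Polynome.
\newblock \emph{J. Reine Angew. Math.}, 146:53--82, 1916.

\bibitem{greenbaum}
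A.~Greenbaum.
\newblock Some theoretical results derived from polynomial numerical hulls of Jordan blocks.
\newblock \emph{Electron. Trans. Numer. Anal.}, 18:81--90, 2004.

\bibitem{korovkin}
P.~P. Korovkin.
\newblock \emph{Linear Operators and Approximation Theory}.
\newblock Hindustan Publishing, 1960.

\bibitem{meckes}
M.~W. Meckes.
\newblock On the spectral norm of a random Toeplitz matrix.
\newblock \emph{Electron. Commun. Probab.}, 12:315--325, 2007.

\bibitem{tbr}
S.~Tu, R.~Boczar, and B.~Recht.
\newblock On the approximation of Toeplitz operators for nonparametric $\Hinf$-norm estimation.
\newblock arXiv:1709.10203, 2017.

\bibitem{wahlberg}
B.~Wahlberg, M.~B. Syberg, and H.~Hjalmarsson.
\newblock Non-parametric methods for $\mathcal{L}_2$-gain estimation using iterative experiments.
\newblock \emph{Automatica}, 46(8):1376--1381, 2010.

\end{thebibliography}

\end{document}
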